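\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{A Level-Crossing Proof of the Cube-Root Loss Bounds\\ for Pricing and Matching in Two-Sided Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Platforms that price and match arriving customers and servers can be modeled as two-sided queues on a bipartite graph. Varma, Bumpensanti, Maguluri and Wang showed that, when arrival rates are scaled by $\eta$, a two-price policy with max-weight matching on the non-redundant edges loses $O(\eta^{1/3})$ against the fluid profit. They also showed that every stable policy in a certain parametric class loses $\Omega(\eta^{1/3})$. We give a short proof of both statements by counting level crossings, with no Foster--Lyapunov criterion and no coupling. The assumptions are theirs: Poisson arrivals with bounded rates, linear holding costs, strictly curved revenue and cost functions, and positive fluid rates. Our lower bound holds for every stable stationary policy and every $\eta\ge1$. The same counts recover their $O(\sqrt\eta)$ bound for static prices. Under complete resource pooling, with parameters bounded uniformly over the $n$ types, they also recover the $O(n^{1/3})$ coefficient of the two-price loss.
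\end{abstract}

\noindent\emph{Key words:} two-sided queues, dynamic pricing, max-weight matching, level crossing

\section{Introduction}

In a two-sided queue, customers and servers both arrive over time, and each waits for a compatible partner. A ride-hailing platform is the standard example. The operator steers the arrival rates through prices and decides whom to match. The prices that are best in the deterministic fluid model balance supply and demand exactly, so they leave the random system unstable. The operator must therefore give up some profit to keep the queues short.

\citet{VBMW} determined the order of this loss. Their main result is a pair of bounds for a market whose arrival rates are scaled by $\eta$. Two prices per type, together with max-weight matching on the edges that the fluid model can use, lose $O(\eta^{1/3})$ per unit time (their Theorem~2). Within a parametric class of pricing policies, a loss of $\Omega(\eta^{1/3})$ is unavoidable (their Theorem~3).

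Each bound faces an obstacle. For the upper bound, the queues interact through the matching rule, and no single queue need have a negative drift. For the lower bound, the natural statistic is the number of customers minus the number of servers, but this is not a Markov chain. We deal with both obstacles by fixing a level and comparing how often it is crossed in each direction.

\subsection{Summary of Results}

We work in the model of \citet{VBMW}, recalled in Section~\ref{sec:model}. All results use Assumptions~\ref{as:curv} and~\ref{as:pos}, which ask for strict curvature, positive fluid rates and a cap on the rates. We follow the numbering of the revised arXiv version of their paper, and our Theorems~1--3 correspond to theirs.

For the upper bound (Theorem~\ref{th:two}), let $w_k$ be the expected number of queues of length at least $k$, each weighted by its fluid arrival rate. Suppose that long queues have their arrival rates cut by a fraction $\epsilon$. One crossing count gives $w_{k+1}\le(1-\epsilon)w_k$ above the threshold, as in an $M/M/1$ queue. This yields stability, the mean queue length and a geometric tail at once. It replaces the quadratic drift computation, the Foster--Lyapunov criterion and the moment bound theorem of the original proof. The bound for static prices (Theorem~\ref{th:fluid}) follows from the same count.

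For the lower bound (Theorem~\ref{th:lower}), a second count shows that the imbalance can have a large atom only if the rates are far from their fluid values. This replaces a coupling with a birth--death chain, an asymptotic estimate of its tail and an optimization over scaling exponents. The parametric form of the policy and the three conditions imposed on it are no longer needed. The bound is explicit in the number of types, so it also contains Theorem~6 of \citet{VBMW}.

Section~\ref{sec:large} recovers their Theorem~5, which concerns many types under complete resource pooling. The state space collapse needed there is the slack in our first count, so it requires no further Lyapunov function. We do not reprove their large-system bound for static prices (Theorem~4) or their structural results on the Markov decision process.

The proof of the main result consists of Appendices~\ref{ap:loss}, \ref{ap:level}, \ref{ap:two} and~\ref{ap:lower}. It uses only elementary Markov chain theory and no lemma from earlier work on the model.

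\subsection{Literature Review}

\paragraph{Dynamic Matching.}
The model, the policies and the rates are due to \citet{VBMW}. We keep three ideas from their proofs: studying the imbalance, using its second-moment balance for large systems, and cancelling the first-order term of the loss by fluid optimality. In particular, our Lemma~\ref{le:loss} is their cancellation with the multipliers written out. \citet{VCM} obtain the same rates with strategic servers, again with a lower bound for a restricted class of prices. \citet{YY} and \citet{YVY} treat unknown demand and supply curves. The latter paper has a finite-horizon lower bound for general policies on a single link, under a constraint on the second moment of the queue length.

\paragraph{Dynamic Pricing for Queues.}
Two-price policies and the cube-root scale appear for a single-server queue in \citet{KR}. The underlying square-root trade-off between cost and delay goes back to \citet{BG}. \citet{VM} derive lower bounds of this kind from bounds on stationary probabilities.

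The closest work to our lower bound is \citet{QV}, which treats all stable arrival controls for a single-server queue. They use the birth--death structure to write the regret as a divergence between the stationary law and its shift. They then pass to total variation and obtain a pointwise bound on the stationary law. Our argument has the same outline, and the credit for that outline is theirs. We add that a cut equation gives the total variation bound directly, with no birth--death structure. The argument therefore applies to the imbalance of an arbitrary matching network.

\paragraph{Max-Weight Algorithm.}
The max-weight rule originates with \citet{TE}. In matching models it is usually analyzed through a quadratic drift \citep{BGM,JMRS,HWX}. The closest to our upper bound is \citet{JMRS}, who sort the queues by length and use the slack in Hall's condition inside such a drift computation. \citet{VBMW} prove state space collapse by the drift method of \citet{ES}.

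Cut equations are classical \citep{Kelly}, and counting the queues of length at least $k$ is standard in load balancing \citep{Mitz,RM}. Our inequality is a level-by-level form of the quadratic drift bound, since $\sum_{k\ge0}(q-k)^+=q(q+1)/2$. Its advantage is that, at a single level, the effect of max-weight matching can be read off from the definition.

\subsection{Notation}

Vectors are set in boldface. For a vector $\mathbf{x}$ indexed by types and a set $S$ of types, $x[S]=\sum_{v\in S}x_v$. We write $\inner{\cdot}{\cdot}$ for the inner product and $y^+=\max\{y,0\}$. Unless we say otherwise, constants in $O(\cdot)$ may depend on the instance and on the fixed parameters of the policy, but not on $\eta$.

\section{Model}\label{sec:model}

There are $n$ server types, forming a set $N$, and $m$ customer types, forming a set $M$. The compatible pairs form the edge set $E\subseteq N\times M$. We treat the two sides alike and put $V=N\cup M$ and $d=m+n$. The state is the vector $\bq\in\mathbb{Z}_+^V$ of queue lengths. Each waiting agent of type $v$ costs $s_v>0$ per unit time. Let $s_{\min}$ and $s_{\max}$ be the smallest and largest of these costs.

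In the market of scale $\eta\ge1$, the operator sets prices so that type $v$ arrives at Poisson rate $\eta a_v$, where $0\le a_v\le\bar a$. This earns $\eta\, r_v(a_v)$ per unit time. For a customer type with inverse demand curve $F_j$ we have $r_j(x)=xF_j(x)$. For a server type with inverse supply curve $G_i$ we have $r_i(x)=-xG_i(x)$.

\begin{assumption}\label{as:curv}
Each $r_v:[0,\infty)\to\mathbb{R}$ is strictly concave, and is twice differentiable on $(0,\infty)$ with $r_v''<0$.
\end{assumption}

\subsection{Stationary Policies}

A \emph{policy} chooses $\ba=\ba(\bq)$ as a function of the state. At each arrival it removes any number of compatible pairs, which may or may not include the newcomer. This choice may be random, with a law that depends on the state and the type of the newcomer. The policy may depend on $\eta$ in any way.

Thus $\bq(t)$ is a continuous-time Markov chain with bounded rates. The policy is \emph{stable} if the chain has a positive recurrent class. In that case $\Pr$ and $\E$ refer to the stationary law on such a class.

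\subsection{Max-Weight Matching Policy}

Let $H\subseteq E$, and let $\Gamma(S)$ be the set of types joined by an edge of $H$ to some type in $S$. Under \emph{max-weight matching on $H$}, an arrival of type $u$ is matched with an agent from a longest queue in $\Gamma(\{u\})$. If all those queues are empty, it waits. Ties are broken by any stationary rule. We start this policy from the empty state, so two queues adjacent in $H$ are never both nonempty.

\section{Profit Loss in the Large-Scale Regime}

\subsection{Fluid Model}

The fluid problem is
\begin{equation}\label{eq:fluid}
\max_{\boldsymbol\chi\in\mathbb{R}_+^E}\ \sum_{v\in V}r_v(a_v),
\qquad\text{where } a_v=\sum_{e\ni v}\chi_e .
\end{equation}
By strict concavity, all optimal flows $\boldsymbol\chi^*$ give the same rate vector $\ba^*$.

\begin{assumption}\label{as:pos}
Problem \eqref{eq:fluid} has an optimal solution, and $0<a_v^*\le\bar a<\infty$ for all $v$.
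\end{assumption}

Put $\Lambda=a^*[M]=a^*[N]$. An edge is \emph{non-redundant} if some optimal flow is positive on it, and $E^*$ is the set of such edges. Since $\ba^*>0$, every type meets an edge of $E^*$. The \emph{profit loss} of a stable policy is
\begin{equation}\label{eq:loss}
L^\eta=\eta\sum_{v}\E\big[r_v(a_v^*)-r_v(a_v)\big]+\E\inner{\bs}{\bq}.
\end{equation}

Let $p_v=r_v'(a_v^*)$, and call an edge $(i,j)$ \emph{tight} if $p_i+p_j=0$. The gap between $r_v$ and its tangent at $a_v^*$ is
\[
B_v(x)=r_v(a_v^*)+p_v(x-a_v^*)-r_v(x).
\]
By Taylor's theorem,
\begin{equation}\label{eq:taylor}
B_v(a_v^*+h)=\big(\tfrac12|r_v''(a_v^*)|+o(1)\big)h^2\qquad\text{as }h\to0.
\end{equation}
Since $B_v(x)$ increases as $x$ moves away from $a_v^*$ and $[0,\bar a]$ is bounded, there is a $\kappa>0$ with
\begin{equation}\label{eq:kappa}
B_v(x)\ge\kappa(x-a_v^*)^2\qquad\text{for all } v\in V,\ x\in[0,\bar a].
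\end{equation}
The following lemma, proved in Appendix~\ref{ap:loss}, removes the linear part of the loss.

\begin{lemma}\label{le:loss}
Every edge $(i,j)\in E$ has $p_i+p_j\le0$, and every edge of $E^*$ is tight. A stable policy with $\E\|\bq\|_1<\infty$ satisfies
\begin{equation}\label{eq:second}
L^\eta\ \ge\ \eta\sum_v\E B_v(a_v)+\E\inner{\bs}{\bq},
\end{equation}
with equality if it matches only along tight edges.
\end{lemma}

\subsection{Fluid Pricing Policy}

The \emph{fluid pricing policy} with buffer $K$ sets $a_v(\bq)=a_v^*\ind{q_v<K}$.

\begin{theorem}\label{th:fluid}
Let Assumptions~\ref{as:curv} and~\ref{as:pos} hold, and fix $\gamma>0$. Fluid pricing with $K=\lceil\gamma\sqrt\eta\,\rceil$ and max-weight matching on $E$ is stable, and $L^\eta=O(\sqrt\eta)$.
\end{theorem}

This theorem and the next rest on one inequality. For an integer $k\ge0$, define the level set
\[
S_k=\{v\in V: q_v\ge k\}.
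\]
Stability is not known in advance, so we state the inequality for time averages. Let $\Pr_T$ and $\E_T$ refer to the state at a uniformly random time in $[0,T]$, starting from the empty state.

\begin{lemma}[Level inequality]\label{le:level}
Use max-weight matching on $H$, where $E^*\subseteq H\subseteq E$, and suppose that $a_v(\bq)=a_v^*$ whenever $q_v=0$. Then, for all $k\ge0$ and $T>0$,
\begin{equation}\label{eq:level}
\E_T\,a^*[S_{k+1}]\ \le\ \E_T\,a^*[\Gamma(S_{k+1})]\ \le\ \E_T\,a[S_k].
\end{equation}
If $\sup_T\E_T\|\bq\|_1<\infty$, the policy is stable and \eqref{eq:level} also holds with $\E$ in place of $\E_T$.
\end{lemma}

The first inequality is the easy direction of Hall's theorem. The second says that no more agents leave the queue positions above $k$ than enter them. The lemma is proved in Appendix~\ref{ap:level} and Theorem~\ref{th:fluid} in Appendix~\ref{ap:fluid}.

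\subsection{Two-Price Policy}

Fix constants $\theta_v>0$. The \emph{two-price policy} with threshold $\tau\ge0$ and step $\sigma>0$ lowers the arrival rate of type $v$ by $\theta_v\sigma$ while its queue exceeds $\tau$:
\begin{equation}\label{eq:two}
a_v(\bq)=a_v^*-\theta_v\,\epsilon\,\ind{q_v>\tau},\qquad \epsilon=\sigma/\eta .
\end{equation}
As in \citet{VBMW}, we take $\eta$ large enough that these rates are nonnegative.

\begin{theorem}\label{th:two}
Let Assumptions~\ref{as:curv} and~\ref{as:pos} hold. The two-price policy with max-weight matching on $E^*$ is stable. For $\sigma=\eta^{2/3}$ and any $0\le\tau\le\eta^{1/3}$, it has $L^\eta=O(\eta^{1/3})$.
\end{theorem}

The proof, in Appendix~\ref{ap:two}, has two steps. Lemma~\ref{le:level} gives a geometric tail above $\tau$, so the holding cost is $O(\tau+1/\epsilon)$. Lemma~\ref{le:loss} then shows that the price changes cost $O(\eta\epsilon^2)$.

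\subsection{Lower Bound}

No stable policy improves on this order, whatever its prices and its matching rule.

\begin{theorem}\label{th:lower}
Let Assumptions~\ref{as:curv} and~\ref{as:pos} hold, and let $\kappa$ be as in \eqref{eq:kappa}. For every $\eta\ge1$, every stable stationary policy with $0\le a_v\le\bar a$ satisfies
\[
L^\eta\ \ge\ \min\Big\{\kappa\Big(\frac{\Lambda}{d}\Big)^{2},\ \frac{s_{\min}}4\Big\}\,(d\eta)^{1/3}.
\]
\end{theorem}

Theorem~3 of \citet{VBMW} concerns policies of the form $a_v=a_v^*+f_v(\bq/\eta^\alpha)\eta^{\beta-1}$, with $\beta<1$, bounded $f_v$ and two further conditions. It is a special case of Theorem~\ref{th:lower}.

Let $z=q[M]-q[N]$ be the imbalance, and let $\rho=\max_k\Pr[z=k]$ be its largest atom. The proof rests on the following lemma.

\begin{lemma}\label{le:atom}
Every stable policy satisfies $\E\|\ba-\ba^*\|_1\ge2\Lambda\rho$.
\end{lemma}

By the lemma and \eqref{eq:kappa}, the price changes cost at least a multiple of $\eta\rho^2$. A law whose atoms are at most $\rho$ is spread over at least $1/\rho$ integers, so the holding cost is at least of order $1/\rho-1$. Balancing these terms gives the exponent $1/3$. Appendix~\ref{ap:lower} has the details.

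\section{Profit Loss in the Large-System Regime}\label{sec:large}

We now keep track of the number of types. In this section $H=E$.

\begin{condition}[Complete resource pooling]\label{co:crp}
There is a $\delta>0$ such that $a^*[\Gamma(S)]\ge a^*[S]+\delta$ whenever $S$ is a nonempty proper subset of $M$ or of $N$.
\end{condition}

\subsection{Max-Weight Matching}

\begin{theorem}\label{th:large}
Let Assumptions~\ref{as:curv} and~\ref{as:pos} and Condition~\ref{co:crp} hold, and put $\nu=\min\{m,n\}$. Use max-weight matching on $E$ and the two-price policy with $\theta_v=1$, $\sigma=\nu^{-1/3}\eta^{2/3}$ and $0\le\tau=o(\eta^{1/3})$. Then
\[
\limsup_{\eta\to\infty}\frac{L^\eta}{\eta^{1/3}}\ \le\ \nu^{-2/3}\Big(\frac12\sum_v|r_v''(a_v^*)|+s_{\max}\Lambda\Big).
\]
\end{theorem}

For $m=n$ this is the max-weight bound in Theorem~5 of \citet{VBMW}, with the same constant and without their perfect matching condition. The right side is then $O(n^{1/3})$, provided that $a_v^*$, $|r_v''(a_v^*)|$ and $s_v$ are bounded uniformly in $v$ and $n$.

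To state the collapse of the state space, call a level $k\ge1$ \emph{partial} if $S_k\notin\{\emptyset,M,N\}$. Let $R$ be the number of partial levels. When $R=0$, one side is empty and all queues on the other side are equal.

\begin{lemma}\label{le:ssc}
Under Condition~\ref{co:crp}, the two-price policy with max-weight matching on $E$ is stable and satisfies $\E R\le2\Lambda/\delta$.
\end{lemma}

The lemma and the theorem are proved in Appendix~\ref{ap:large}.

\subsection{Randomized Matching}

The rest of Theorem~5 of \citet{VBMW} concerns a randomized rule built from an optimal flow $\boldsymbol\chi^*$. An arrival of type $u$ picks a nonempty queue $v$ with probability proportional to $\chi^*_{uv}$. It waits if no nonempty queue has $\chi^*_{uv}>0$.

Under this rule, a nonempty queue $v$ has empty neighbors in the support of $\boldsymbol\chi^*$. With the prices \eqref{eq:two}, it therefore loses agents at rate at least $\sum_u\eta a_u^*(\chi^*_{uv}/a_u^*)=\eta a_v^*$. The proof of Lemma~\ref{le:level} then gives $\E_T a^*[S_{k+1}]\le\E_T a[S_k]$ and the same stability criterion. The rule uses only edges of $E^*$, so the proof of Theorem~\ref{th:two} applies unchanged and gives $L^\eta=O(\eta^{1/3})$.

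The constant can be of order $n$, as their example shows. Join customer type $j$ to server types $j$ and $j+1$ modulo $n$, and take $r_j(x)=2x-x^2/2$, $r_i(x)=-x^2/2$ and $s_v=1$. Then $a_v^*=1$, Condition~\ref{co:crp} holds, and the unit flow on the edges $(j,j)$ is optimal. With this flow the system splits into $n$ separate links. Each loses $\Omega(\eta^{1/3})$ by Theorem~\ref{th:lower}.

\subsection{Lower Bound}

Suppose that $m=n$ and that $\kappa$, $\Lambda/d$ and $s_{\min}$ stay bounded away from zero as $n$ grows. Then Theorem~\ref{th:lower} gives $L^\eta=\Omega((n\eta)^{1/3})$ for every stable policy, with a constant independent of $n$ and $\eta$. Theorem~6 of \citet{VBMW} is the case of a complete graph with identical types and a restricted class of symmetric prices.

\section{Conclusion}

The cube-root bounds of \citet{VBMW} follow from two crossing counts and the first-order conditions of the fluid problem. Crossings of a queue level show that two prices and max-weight matching give geometric tails. Crossings of an imbalance level show that a stable stationary policy can keep the imbalance concentrated only by moving its rates. Under complete resource pooling, the two counts together also give the dependence of the two-price loss on the number of types.

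\begin{thebibliography}{99}\small

\bibitem[Berry and Gallager(2002)]{BG}
Berry RA, Gallager RG (2002) Communication over fading channels with delay constraints. \emph{IEEE Trans. Inform. Theory} 48(5):1135--1149.

\bibitem[Bu\v{s}i\'c et al.(2013)]{BGM}
Bu\v{s}i\'c A, Gupta V, Mairesse J (2013) Stability of the bipartite matching model. \emph{Adv. Appl. Probab.} 45(2):351--378.

\bibitem[Eryilmaz and Srikant(2012)]{ES}
Eryilmaz A, Srikant R (2012) Asymptotically tight steady-state queue length bounds implied by drift conditions. \emph{Queueing Systems} 72:311--359.

\bibitem[He et al.(2026)]{HWX}
He S, Wei Y, Xu J (2026) Longest-queue policies in dynamic matching with abandonments. arXiv:2611.01431.

\bibitem[Jonckheere et al.(2020)]{JMRS}
Jonckheere M, Moyal P, Ram\'irez C, Soprano-Loto N (2020) Generalized max-weight policies in stochastic matching. arXiv:2011.04535.

\bibitem[Kelly(1979)]{Kelly}
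Kelly FP (1979) \emph{Reversibility and Stochastic Networks} (Wiley).

\bibitem[Kim and Randhawa(2018)]{KR}
Kim J, Randhawa RS (2018) The value of dynamic pricing in large queueing systems. \emph{Oper. Res.} 66(2):409--425.

\bibitem[Mitzenmacher(2001)]{Mitz}
Mitzenmacher M (2001) The power of two choices in randomized load balancing. \emph{IEEE Trans. Parallel Distrib. Systems} 12(10):1094--1104.

\bibitem[Norris(1997)]{Norris}
Norris JR (1997) \emph{Markov Chains} (Cambridge University Press).

\bibitem[Qu and Varma(2026)]{QV}
Qu T, Varma SM (2026) Efficiency-reward trade-off in queues with dynamic arrivals. arXiv:2602.00351.

\bibitem[Rutten and Mukherjee(2020)]{RM}
Rutten D, Mukherjee D (2020) Load balancing under strict compatibility constraints. arXiv:2008.07562.

\bibitem[Tassiulas and Ephremides(1992)]{TE}
Tassiulas L, Ephremides A (1992) Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. \emph{IEEE Trans. Automat. Control} 37(12):1936--1948.

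\bibitem[Varma et al.(2023)]{VBMW}
Varma SM, Bumpensanti P, Maguluri ST, Wang H (2023) Dynamic pricing and matching for two-sided queues. \emph{Oper. Res.} 71(1):83--100. First posted in 2019 as arXiv:1911.02213. We use the revised arXiv version, in which Theorem~2 excludes redundant edges.

\bibitem[Varma et al.(2020)]{VCM}
Varma SM, Castro F, Maguluri ST (2020) Near optimal control in ride hailing platforms with strategic servers. arXiv:2008.03762.

\bibitem[Vineeth and Mukherji(2013)]{VM}
Vineeth BS, Mukherji U (2013) On the optimal tradeoff of average service cost rate, average utility rate, and average delay for the state dependent M/M/1 queue. arXiv:1311.0486.

\bibitem[Yang et al.(2025)]{YVY}
Yang Z, Varma SM, Ying L (2025) Near-optimal regret-queue length tradeoff in online learning for two-sided markets. arXiv:2510.14097.

\bibitem[Yang and Ying(2024)]{YY}
Yang Z, Ying L (2024) Learning-based pricing and matching for two-sided queues. arXiv:2403.11093.

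\end{thebibliography}

\appendix

\section{Upper Bounds}

\subsection{Proof of Lemma~\ref{le:loss}}\label{ap:loss}

At any optimal flow, the derivative of the objective \eqref{eq:fluid} with respect to $\chi_{ij}$ is $p_i+p_j$. This coordinate can always be increased, so $p_i+p_j\le0$. If it is positive it can also be decreased, so $p_i+p_j=0$ on $E^*$.

Let $\eta\bar\chi_e$ be the stationary mean number of matches along $e$ per unit time. Since $\E q_v$ is finite and constant in time, arrivals and departures balance: $\E a_v=\sum_{e\ni v}\bar\chi_e$. By \eqref{eq:loss} and the definition of $B_v$, the left side of \eqref{eq:second} minus the right side equals
\[
\eta\sum_v p_v\,(a_v^*-\E a_v)
=\eta\sum_{(i,j)\in E}(p_i+p_j)(\chi_{ij}^*-\bar\chi_{ij})
=-\eta\sum_{(i,j)\in E}(p_i+p_j)\,\bar\chi_{ij}.
\]
This is nonnegative, and it vanishes if only tight edges are used. \qed

\subsection{Proof of Lemma~\ref{le:level}}\label{ap:level}

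An optimal flow is supported on $H$, so all of its flow at a set $S$ has its other end in $\Gamma(S)$. Hence $a^*[S]\le a^*[\Gamma(S)]$, which gives the first inequality.

For the second, consider $X=\sum_v(q_v-k)^+$. It can increase, by one, only when an arrival joins a queue in $S_k$. This happens at rate at most $\eta\,a[S_k]$. Every arrival of a type $u\in\Gamma(S_{k+1})$ is matched from a queue of length at least $k+1$, and so lowers $X$ by one. Such a type has a nonempty neighbor, so $q_u=0$ and it arrives at the full rate $\eta a_u^*$. Since $X(0)=0$,
\[
0\ \le\ \E X(T)\ \le\ \eta T\,\Big(\E_T\,a[S_k]-\E_T\,a^*[\Gamma(S_{k+1})]\Big).
\]
This proves \eqref{eq:level}.

It remains to prove stability. Taking $k=0$ above shows that $\|\bq\|_1$ drops at a positive rate in every nonempty state. So the states reachable from the empty state form one irreducible class. By the ergodic theorem \citep[Theorem~3.8.1]{Norris}, $\Pr_T[\bq=\mathbf{x}]$ tends to the stationary probability of $\mathbf{x}$ if this class is positive recurrent, and to $0$ otherwise. If $\sup_T\E_T\|\bq\|_1<\infty$, Markov's inequality gives a finite set with $\Pr_T$-probability at least $1/2$ for all $T$, which excludes the second case. Thus $\Pr_T$ converges to the stationary law. The functions in \eqref{eq:level} are bounded, so the inequalities pass to the limit. \qed

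\subsection{Proof of Theorem~\ref{th:fluid}}\label{ap:fluid}

No queue exceeds $K$, so Lemma~\ref{le:level} gives stability. Put $w_k=\E a^*[S_k]$. For $k<K$ we have $a[S_k]=a^*[S_k]-a^*[S_K]$, so \eqref{eq:level} gives $w_{k+1}\le w_k-w_K$. Summing over $0\le k<K$ yields $(K+1)w_K\le w_0=2\Lambda$. Hence $\Pr[q_v=K]=O(1/K)$ for every $v$, and
\[
L^\eta=\eta\sum_v\big(r_v(a_v^*)-r_v(0)\big)\Pr[q_v=K]+\E\inner{\bs}{\bq}=O(\eta/K+K).
\]
This is $O(\sqrt\eta)$ for the stated $K$. \qed

\subsection{Proof of Theorem~\ref{th:two}}\label{ap:two}

Put $c=\min_v\theta_v/a_v^*$ and $w_k=\E_T\,a^*[S_k]$, so that $w_k\le2\Lambda$. If $k>\tau$, every $v\in S_k$ has $a_v\le(1-c\epsilon)a_v^*$. Therefore \eqref{eq:level} gives
\[
w_{k+1}\le(1-c\epsilon)\,w_k\qquad\text{for all }k>\tau .
\]
Summing the geometric series, we get
\begin{equation}\label{eq:mean}
\E_T\inner{\ba^*}{\bq}=\sum_{k\ge1}w_k\ \le\ 2\Lambda\Big(\tau+\frac1{c\epsilon}\Big).
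\end{equation}
The bound does not depend on $T$, and $\ba^*>0$. By Lemma~\ref{le:level} the policy is stable, and the same calculation gives \eqref{eq:mean} with $\E$ in place of $\E_T$. So far the argument is valid for any $H$ with $E^*\subseteq H\subseteq E$.

For $H=E^*$ only tight edges are used, so \eqref{eq:second} is an equality. Since $B_v(a_v^*)=0$ and $B_v\ge0$,
\begin{equation}\label{eq:upper}
L^\eta\ \le\ \eta\sum_vB_v(a_v^*-\theta_v\epsilon)+\E\inner{\bs}{\bq}.
\end{equation}
Now take $\epsilon=\eta^{-1/3}$ and $\tau\le\eta^{1/3}$. By \eqref{eq:taylor} and \eqref{eq:mean}, the right side is $O(\eta\epsilon^2+\tau+1/\epsilon)=O(\eta^{1/3})$. \qed

\section{Lower Bound}\label{ap:lower}

\subsection{Proof of Lemma~\ref{le:atom}}

A customer arrival raises $z$ by one, a server arrival lowers it by one, and matches leave it unchanged. In stationarity the chain leaves the set $\{z\le k\}$ as often as it enters it, so
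\begin{equation}\label{eq:cut}
\E\big[a[M]\,\ind{z=k}\big]=\E\big[a[N]\,\ind{z=k+1}\big]\qquad\text{for all }k\in\mathbb{Z}.
\end{equation}
With $\pi_k=\Pr[z=k]$, this can be written as
\[
\Lambda(\pi_{k+1}-\pi_k)=\E\big[(a[M]-\Lambda)\ind{z=k}\big]-\E\big[(a[N]-\Lambda)\ind{z=k+1}\big].
\]
The sequence $\pi_k$ reaches $\rho$ and tends to $0$ in both directions. Taking absolute values and summing over $k$ therefore gives
\[
2\Lambda\rho\ \le\ \Lambda\sum_k|\pi_{k+1}-\pi_k|\ \le\ \E\big|a[M]-\Lambda\big|+\E\big|a[N]-\Lambda\big| .
\]
Since $\Lambda=a^*[M]=a^*[N]$, the right side is at most $\E\|\ba-\ba^*\|_1$. \qed

\subsection{Proof of Theorem~\ref{th:lower}}

We may assume that $\E\|\bq\|_1<\infty$, since otherwise $L^\eta=\infty$. Put $t=(d\eta)^{1/3}\ge1$. By \eqref{eq:kappa}, the Cauchy--Schwarz inequality and Lemma~\ref{le:atom},
\[
\eta\sum_v\E B_v(a_v)\ \ge\ \frac{\kappa\eta}{d}\big(\E\|\ba-\ba^*\|_1\big)^2\ \ge\ \kappa\Big(\frac\Lambda d\Big)^2t^3(2\rho)^2 .
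\]

Let $U$ be uniform on $[-\frac12,\frac12]$ and independent of $z$. Then $z+U$ has density at most $\rho$, so
\[
\E|z|+\frac14\ \ge\ \E|z+U|\ \ge\ \int_0^{1/(2\rho)}(1-2\rho x)\,dx=\frac1{4\rho}.
\]
Since $\|\bq\|_1\ge|z|$, Lemma~\ref{le:loss} gives
\[
L^\eta\ \ge\ \kappa\Big(\frac\Lambda d\Big)^2t^3(2\rho)^2+\frac{s_{\min}}4\Big(\frac1\rho-1\Big).
\]
Both terms are nonnegative. If $2\rho\ge1/t$, the first is at least $\kappa(\Lambda/d)^2t$. Otherwise $1/\rho-1>2t-1\ge t$, and the second is at least $s_{\min}t/4$. \qed

\section{Max-Weight Matching in the Large-System Regime}\label{ap:large}

\subsection{Proof of Lemma~\ref{le:ssc}}

By the first half of Appendix~\ref{ap:two}, the policy is stable and $\E\|\bq\|_1<\infty$. For $k\ge1$ the set $S_k$ contains no edge, and every type has a neighbor. So if $S_k$ contains $M$ or $N$, it equals that set. At a partial level, therefore, $S_k\cap M$ and $S_k\cap N$ are proper subsets of their sides and are not both empty. Their neighborhoods are disjoint, so Condition~\ref{co:crp} gives $a^*[\Gamma(S_k)]\ge a^*[S_k]+\delta$. At every other level we still have $a^*[\Gamma(S_k)]\ge a^*[S_k]$.

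With $w_k=\E a^*[S_k]$, the second inequality in \eqref{eq:level} now gives
\[
w_{k+1}+\delta\,\Pr[\text{level }k+1\text{ is partial}]\ \le\ w_k .
\]
Summing over $k\ge0$ yields $\delta\,\E R\le w_0=2\Lambda$. \qed

\subsection{Proof of Theorem~\ref{th:large}}

We first check that every edge is tight. Let $\bar p=\max_{j\in M}p_j$ and $J=\{j\in M:p_j=\bar p\}$. By Lemma~\ref{le:loss}, each $i\in\Gamma(J)$ has $p_i\le-\bar p$, so every tight edge at $i$ ends in $J$. An optimal flow uses only tight edges, and hence $a^*[\Gamma(J)]\le a^*[J]$. Condition~\ref{co:crp} forces $J=M$. Each server type $i$ has a tight edge, so $p_i=-\bar p$. Thus all edges are tight, and \eqref{eq:upper} holds for $H=E$.

We next bound the queue lengths. Let
\[
Y=\#\{j\in M:q_j>\tau\}-\#\{i\in N:q_i>\tau\},
\]
so that $a[N]-a[M]=\epsilon Y$. Multiply \eqref{eq:cut} by $2k+1$ and sum over $k$, which is allowed because $\E|z|<\infty$. This gives $\E\big[(2z+1)a[M]\big]=\E\big[(2z-1)a[N]\big]$, that is,
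\begin{equation}\label{eq:zY}
2\epsilon\,\E[zY]=\E\,a[V]\le2\Lambda .
\end{equation}

We claim that, in every reachable state,
\begin{equation}\label{eq:point}
\nu\|\bq\|_1\ \le\ zY+d^2(\tau+R).
\end{equation}
Suppose that all queues on one side exceed $\tau$. Then the other side is empty, so $zY$ equals $m\|\bq\|_1$ or $n\|\bq\|_1$, and \eqref{eq:point} holds. Otherwise every level $k$ with $\tau<k\le\max_vq_v$ is partial, so $\|\bq\|_1\le d(\tau+R)$. Since $|zY|\le\max\{m,n\}\|\bq\|_1$, we have $\nu\|\bq\|_1-zY\le d\|\bq\|_1$, and \eqref{eq:point} holds again.

Combining \eqref{eq:zY}, \eqref{eq:point} and Lemma~\ref{le:ssc}, we obtain
\[
\E\|\bq\|_1\ \le\ \frac{\Lambda}{\nu\epsilon}+\frac{d^2}{\nu}\Big(\tau+\frac{2\Lambda}\delta\Big).
\]
The last term is $o(\eta^{1/3})$. Since $\epsilon=(\nu\eta)^{-1/3}$, both $\eta\epsilon^2$ and $1/(\nu\epsilon)$ equal $\nu^{-2/3}\eta^{1/3}$. Substituting into \eqref{eq:upper} and using \eqref{eq:taylor} completes the proof. \qed

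\end{document}
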